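# The Weak-to-Strong Gain in Random Feature Networks Is the Teacher's Scaling Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

A wide student, stopped early, can have a smaller error than the narrow random feature teacher that labels its data. The known limit is quadratic: the student error is at least the square of the teacher error. We prove a stronger limit, determined by the teacher's learning curve. For networks on the sphere, the fraction of the teacher's expected error that the student removes is at most the teacher's local scaling exponent in the width. Thus a teacher with error $m^{-\beta}$, $\beta<1$, passes on at least a fraction $1-\beta$ of it. The bound holds for every activation, dimension, width and target. For ReLU in high dimension, it is asymptotically an equality for all targets if and only if the width stays away from the critical scales $d^k$. In fixed dimension $d\ge5$, polynomial improvement occurs exactly when the target has Sobolev smoothness above $(d+2)/2$. No result assumes Gaussian universality.

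## 1 Introduction

How much of a teacher's error can its student remove? Burns et al. (2024) observed that a strong model trained on a weak model's labels recovers part of the gap between them, and called this *weak-to-strong generalization* (WTS). Medvedev et al. (2025) proved that it occurs in random feature networks, and that the improvement is at most quadratic.

Oliveira and Paquette (2026) analyze the same model through deterministic equivalents. Assuming Gaussian universality, they show that a pure spherical harmonic attains the quadratic limit. They also show that every mixture of finitely many degrees below the teacher's capacity admits polynomial improvement. Their explanation is that early stopping removes the variance caused by the teacher's features and leaves the bias.

We ask how far these results extend to arbitrary targets. The variance of the teacher turns out to be controlled by the speed at which its error falls when neurons are added. A teacher that improves slowly is therefore mostly biased, and its student inherits most of its error.

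**Our contributions.**

- **A scaling-law lower bound.** The student's relative gain is at most the teacher's local scaling exponent (Theorem 1). This is a family of nonasymptotic inequalities, one of which is the quadratic bound.
- **Sharpness for every target.** In high dimension, away from critical widths, the gain equals the exponent up to $o(1)$. At critical widths this fails (Theorem 2). For ReLU, exponentially large widths are allowed, and every exponent in $(0,1)$ is attained (Corollary 1). At noncritical polynomial widths, no other learning rule does better on average (Proposition 1).
- **A smoothness threshold.** In fixed dimension we characterize the targets that admit polynomial improvement (Theorem 3).

**Related work.** The closest lower bounds are the quadratic bounds of Medvedev et al. (2025) and Oliveira and Paquette (2026, Theorem 1). We take from the second paper the idea of bounding the student error by the teacher's bias. Wu et al. (2026) compare the scaling exponents of ridge-trained teachers and students, using a deterministic equivalent with additive error and a concentration assumption on the features. Ruben et al. (2025) compute bias and variance exponents for random feature ensembles from deterministic equivalents. Their transition between bias and variance dominance predicts the threshold in Theorem 3. The same smoothness is the saturation index for ReLU approximation with quasi-uniform weights (Mao and Xu, 2025).

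Multiplicative deterministic equivalents are known for sub-Gaussian projections (Dereziński et al., 2020), and for kernel and random feature regression under concentration hypotheses (Misiakiewicz and Saeed, 2024; Defilippis et al., 2024). Random features on the sphere at polynomial widths are treated by Ghorbani et al. (2021) and Hu et al. (2024). We also need superpolynomial widths, and Appendix B derives the equivalent from symmetry and the spectrum alone.

**Notation.** We write $a\asymp b$ if $a/b$ stays between positive constants, and $a\sim b$ if it tends to one. The constants $c,C$ may change from line to line.

## 2 Problem setup

Data and feature weights are uniform on $\mathbb S^{d-1}$, $d\ge3$, and norms are those of $L^2(\mathbb S^{d-1})$. The features are $\varphi_u=\sigma(\sqrt d\,\langle u,\cdot\rangle)$, where $\sigma$ is measurable and $|\sigma(r)|\le Ce^{C|r|}$.

Let $\Pi_k$ project onto the degree-$k$ harmonics, a space of dimension $N_k$. The Funk–Hecke formula and the addition theorem give
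$$\Pi_k\varphi_u=\sigma_kY_k(u),\qquad \|Y_k(u)\|^2=N_k,\qquad \mathbb E[Y_j(u)\otimes Y_k(u)]=\delta_{jk}\Pi_k .$$
Hence $\Psi=\mathbb E[\varphi_u\otimes\varphi_u]=\sum_k\lambda_k\Pi_k$, with $\lambda_k=\sigma_k^2$. We list its eigenvalues as $\psi_1\ge\psi_2\ge\cdots$ and put $R(n)=\sum_{j>n}\psi_j$. The target $f$ is any unit vector, with energies $w_k=\|\Pi_kf\|^2$.

**Teacher.** Draw $u_1,u_2,\dots$ independently. Let $P_m$ project onto the span of $\varphi_{u_1},\dots,\varphi_{u_m}$, and let $Q_m=I-P_m$. The optimally trained teacher of width $m$ is $P_mf$. Its expected error is
$$L_m=\mathbb E\|Q_mf\|^2,\qquad L_0=1.$$
We assume $L_m>0$.

**Student.** An infinitely wide student, trained from zero by gradient flow on the teacher's labels, equals $A_tP_mf$ at time $t$, where $A_t=I-e^{-t\Psi}$. Its expected error is $L^{\rm ST}_m(t)=\mathbb E\|f-A_tP_mf\|^2$.

**Gain and scaling exponent.** The gain at the best stopping time is
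$$G_m=1-\inf_{t\ge0}L_m^{\rm ST}(t)/L_m .$$
It is the *performance gap recovered* of Burns et al., measured against a ceiling of zero error. For $0\le n<m$, set
$$\beta_{n,m}=\frac{1-L_m/L_n}{1-n/m},\qquad \beta_m=\min_{0\le n<m}\beta_{n,m}.$$
The ratio $\beta_{n,m}$ divides a relative change in error by a relative change in width. If $L_m\sim Cm^{-\beta}$ and $0<y<1$, then $\beta_{\lfloor ym\rfloor,m}\to(1-y^\beta)/(1-y)$, which tends to $\beta$ as $y\uparrow1$. We call $\beta_m$ the *local scaling exponent*.

## 3 A scaling-law lower bound

Write $\Delta=Q_mf-\mathbb EQ_mf$. The teacher error is the sum of the squared bias $B_m=\|\mathbb EQ_mf\|^2$ and the variance $V_m=\mathbb E\|\Delta\|^2$.

**Theorem 1 (Scaling-law lower bound).** For every activation, dimension and target, every $t\ge0$, and all $0\le n<m$,
$$L^{\rm ST}_m(t)\ \ge\ B_m\ \ge\ (1-\beta_{n,m})\,L_m .$$
In particular, $G_m\le\beta_m$.

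The proof is in Appendix A. The choice $n=0$ gives the quadratic bound $L_m^{\rm ST}(t)\ge L_m^2$. Choosing $n$ close to $m$ shows that
$$L_m\sim Cm^{-\beta}\quad\Longrightarrow\quad\limsup_{m\to\infty}G_m\le\beta .$$
For $\beta<1$, the student error is therefore of the same order as the teacher error.

An averaged version needs no regularity of the learning curve. Taking $n=m-1$ gives $G_m\le m\log(L_{m-1}/L_m)$, so
$$\sum_{m=1}^M\frac{G_m}{m}\le\log\frac1{L_M}.\tag{3.1}$$

**Example (One neuron).** Let $\sigma$ be ReLU, fix $d$, and let $f=\varphi_v/\|\varphi_v\|$. By (B.1) and (C.4) below, $L_m\ge R(m)/R(0)\ge cm^{-3/(d-1)}$. By (3.1), the logarithmic average of the gain over widths is asymptotically at most $3/(d-1)$.

### 3.1 The role of the student

The proof uses only that the student's conditional mean, given the teacher, is $\sum_ka_k\Pi_kP_mf$ with deterministic $a_k\le1$. This covers students of any finite width and any activation, with independent uniform weights, trained by population gradient flow or ridge regression. Indeed, such a student applies a random operator between $0$ and $I$ whose law is rotation invariant. It also covers chains of such students.

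Some restriction is needed. A student whose only feature is $f$ itself reaches error $\|Q_mf\|^4$, whatever the learning curve.

## 4 Sharpness in high dimension

Let $c_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis, and let $\mathcal K_\sigma=\{k:c_k\ne0\}$. For ReLU, $\mathcal K_\sigma=\{0,1,2,4,6,\dots\}$. In this section $d\to\infty$ and $m=m_d\to\infty$, and we assume one of the following:

- $\sigma$ is ReLU, with no further condition on $m$;
- $\sigma$ is not almost everywhere a polynomial, and $m\le d^{O(1)}$.

Call the widths *noncritical* if $|\log(m/d^k)|\to\infty$ for every $k\in\mathcal K_\sigma$. Examples are $m=\lfloor d^\alpha\rfloor$ with $\alpha\notin\mathcal K_\sigma$ and, for ReLU, every superpolynomial sequence.

Let $\nu>0$ solve $\operatorname{tr}[\Psi(\Psi+\nu I)^{-1}]=m$, and put
$$x_k=\frac{\lambda_k}{\nu},\qquad \Lambda(y)=\sum_k\frac{w_k}{1+yx_k},\qquad \Gamma=\sum_k\frac{w_kx_k}{(1+x_k)^2},\qquad b=\frac{\Gamma}{\Lambda(1)} .$$
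Here $\Lambda(1)$ is the deterministic equivalent of the teacher error used by Oliveira and Paquette.

**Theorem 2 (The gain equals the exponent).**

(a) If the widths are noncritical, then uniformly over all unit targets,
$$L_m\sim\Lambda(1),\qquad G_m=\beta_m+o(1)=b+o(1).$$
For fixed $K\ge1$, stopping at $t=K/\nu$ gives a gain of at least $\beta_m-3/K-o(1)$.

(b) Otherwise, along a subsequence, some pure harmonic target has $G_m\le\beta_m-c$, with $c>0$ independent of $d$.

The proof is in Appendix D. The stopping time in (a) does not depend on the target. So although the modes of a target can require incompatible stopping times for quadratic improvement, this conflict costs only $o(L_m)$.

Because the width is unrestricted for ReLU, the theorem applies to learning curves that are power laws in a fixed dimension.

**Corollary 1 (Every exponent is attained).** Let $\sigma$ be ReLU, $\beta\in(0,1)$ and $\varepsilon>0$. For every sufficiently large fixed $d$, a target with $w_k\propto k^{-1-\beta(d-1)}$ on the even degrees $k\ge2$, and no other components, satisfies
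$$L_m\asymp m^{-\beta},\qquad |G_m-\beta|\le\varepsilon\qquad\text{for all large }m .$$

At polynomial widths, replacing gradient flow by another algorithm does not help.

**Proposition 1 (Arbitrary students).** Let $\sigma$ be ReLU and let $m\le d^{O(1)}$ be noncritical. Given energies $(w_k)$, draw the components $\Pi_kf$ independently and uniformly on the spheres of radii $\sqrt{w_k}$. Then every estimator $\hat f$ built from $u_1,\dots,u_m$ and $P_mf$ satisfies
$$\mathbb E\|\hat f-f\|^2\ge(1-\beta_m-o(1))L_m ,$$
uniformly in $(w_k)$.

The right side is deterministic, since the learning curve depends only on the energies. Both statements are proved in Appendix D.

## 5 Fixed dimension: a smoothness threshold

Now fix $d$ and $f$, take ReLU, and let $m\to\infty$. Define
$$s^\star=\sup\Big\{s\ge0:\ \sum_kw_k(1+k)^{2s}<\infty\Big\}.$$
If $f$ has a component of odd degree at least three, which no network in the model can represent, set $s^\star=0$ instead.

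**Theorem 3 (Smoothness threshold).** Let $d\ge5$.

(a) If $s^\star<(d+2)/2$, then $\inf_tL^{\rm ST}_m(t)/L_m$ does not tend to zero.

(b) We have $\inf_tL^{\rm ST}_m(t)/L_m=O(m^{-\varepsilon})$ for some $\varepsilon>0$ if and only if $s^\star>(d+2)/2$.

The proof is in Appendix E. Medvedev et al. proved polynomial improvement in fixed dimension for polynomial targets. Part (b) gives the largest class of targets to which this conclusion extends, in expected error.

## 6 Conclusions and further discussion

In this model, the teacher's learning curve bounds the benefit of weak-to-strong training, and in high dimension it determines that benefit away from critical widths. Quadratic improvement for pure harmonics is the extreme case in which the local exponent tends to one. For a power law with a smaller exponent, the improvement is at most a constant factor.

Our results concern expected errors. Theorem 2 determines the student error up to $o(L_m)$, so it does not distinguish between rates of polynomial improvement. It also does not prove the in-probability universality assumption of Oliveira and Paquette. Whether a similar inequality holds for teachers that learn their features is open.

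# Supplementary material

Appendix A proves the lower bound. Appendix B establishes a deterministic equivalent under two conditions on the spectrum, and Appendix C verifies them. Appendices D and E prove the results of Sections 4 and 5.

## A Proof of the scaling-law lower bound

The operator $\mathbb EQ_n$ is self-adjoint and commutes with $O(d)$. The harmonic spaces are irreducible and pairwise inequivalent, so Schur's lemma gives
$$\mathbb EQ_n=\sum_kq_k(n)\Pi_k .$$
Each $q_k(n)\in[0,1]$ is nonincreasing in $n$. Put $p_k=1-q_k$. Then $L_m=\sum_kw_kq_k(m)$ and $B_m=\sum_kw_kq_k(m)^2$.

*Proof of Theorem 1. Step 1: the student keeps the bias.* Let $a_k=1-e^{-t\lambda_k}\le1$. Since $1-a_kp_k\ge q_k\ge0$, Jensen's inequality gives
$$L_m^{\rm ST}(t)\ge\sum_kw_k\big(1-a_kp_k(m)\big)^2\ge B_m .$$

*Step 2: the variance.* Let $r_n=Q_nf$. The vector $r_m$ is a symmetric function of $u_1,\dots,u_m$. We use its orthogonal decomposition over subsets of the variables (Hoeffding, 1948; Efron and Stein, 1981). Let $v_j$ be the expected squared norm of a component indexed by $j$ variables. Then
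$$V_m=\sum_{j\ge1}\binom mjv_j,\qquad \operatorname{Var}\big(\mathbb E[r_m\mid u_1,\dots,u_n]\big)=\sum_{j\ge1}\binom njv_j\le\frac nmV_m .$$
Conditional expectation minimizes mean squared distance, and $\langle r_m,r_n\rangle=\|r_m\|^2$ because the spans are nested. So for every real $c$,
$$\Big(1-\frac nm\Big)V_m\le\mathbb E\big\|r_m-\mathbb E[r_m\mid u_1,\dots,u_n]\big\|^2\le\mathbb E\|r_m-cr_n\|^2=L_m-2cL_m+c^2L_n .$$
Taking $c=L_m/L_n$ gives $V_m\le\beta_{n,m}L_m$. Finally, $B_m=L_m-V_m$. ∎

## B A deterministic equivalent from the spectral tail

We use two conditions. The second concerns a sequence of models with $m\to\infty$.

- **(T1)** $R(0)>0$, and there are constants $C_0\ge1$ and $\theta\in(0,1)$ such that $R(i)\le C_0\big(\frac{j+1}{i+1}\big)^\theta R(j)$ for all $0\le i\le j\le m^3$.
- **(T2)** $R(\lfloor ym\rfloor)\sim R(m)$ for every fixed $y>0$.

**Proposition 2 (Expected residual projection).**

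(i) Under (T1), for $m\ge m_0(C_0,\theta)$ and all $k$,
$$q_k(m)\asymp\big(1+m\lambda_k/R(m)\big)^{-1},$$
with constants depending only on $C_0$ and $\theta$.

(ii) Under (T1) with fixed constants and (T2), we have $\nu\sim R(m)/m$. Moreover, for every fixed $y>0$,
$$\sup_k\big|(1+y\lambda_k/\nu)\,q_k(\lfloor ym\rfloor)-1\big|\to0 .$$

Recursions like the one in Step 1 appear in Sollich and Halees (2002) and Chen et al. (2025). The leave-one-out identity in Step 4 is the one used by Dereziński et al. (2020). Step 3 takes the place of the usual concentration hypothesis.

*Proof.* If $\lambda_k=0$ then $q_k\equiv1$, so assume $\lambda_k>0$. We use the convention $0/0=0$.

*Step 1: adding one feature.* Put
$$z=Q_n\varphi_{u_{n+1}},\qquad s_n=\|z\|^2,\qquad \xi=\langle\Pi_k\varphi_{u_{n+1}},z\rangle/N_k .$$
Since $P_n$ has rank at most $n$,
$$\tau_n:=\mathbb Es_n=\mathbb E\operatorname{tr}(\Psi Q_n)=\sum_jN_j\lambda_jq_j(n)\ \ge\ R(n).\tag{B.1}$$
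The sequence $\tau_n$ is nonincreasing. We have $Q_{n+1}=Q_n-z\otimes z/s_n$ and $\xi^2\le\lambda_k\|\Pi_kz\|^2/N_k$. Taking traces on the degree-$k$ space gives
$$\mathbb E\xi=\lambda_kq_k(n),\qquad \mathbb E[\xi^2/s_n]\le\lambda_k\big(q_k(n)-q_k(n+1)\big).\tag{B.2}$$
By Cauchy–Schwarz, $(\mathbb E\xi)^2\le\tau_n\mathbb E[\xi^2/s_n]$. Hence
$$q_k(n+1)\le q_k(n)-\frac{\lambda_kq_k(n)^2}{\tau_n}\le\frac{q_k(n)}{1+\lambda_kq_k(n)/\tau_n}.$$
By induction,
$$q_k(n)\le\frac1{1+\lambda_kT_n},\qquad T_n=\sum_{i=0}^{n-1}\frac1{\tau_i}.\tag{B.3}$$

*Step 2: the upper bounds.* Let $\Phi(T)=\sum_j\log(1+T\psi_j)$. By (B.1) and (B.3), $\tau_n\le\Phi'(T_n)$. Using $\sum_j\log(1+y_j)\ge\log(1+\sum_jy_j)$ for $y_j\ge0$, we get
$$\Phi(T_{n+1})-\Phi(T_n)\ge\log\big(1+\Phi'(T_n)/\tau_n\big)\ge\log2 .$$
Thus $\Phi(T_n)\ge n\log2$.

For $1\le j\le J\le2m$, condition (T1) gives $\frac j2\psi_j\le R(\lfloor j/2\rfloor)\le4C_0(J/j)R(J)$. Therefore
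$$\Phi\Big(\frac J{R(J)}\Big)\le J+\sum_{j\le J}\log\Big(1+\frac{8C_0J^2}{j^2}\Big)\le C_1J,\qquad C_1=1+\int_0^1\log\Big(1+\frac{8C_0}{y^2}\Big)dy .$$
For $C\le n\le2m$, take $J=\lfloor n\log2/C_1\rfloor$. Monotonicity of $\Phi$ and (T1) give $T_n\ge J/R(J)\ge cn/R(n)$. With (B.3), this proves the upper bound in (i).

For every integer $i\ge0$ we also have $\Phi'(T)\le R(i)+i/T$, so
$$R(n)\le\tau_n\le R(i)+C\,\frac in\,R(n).\tag{B.4}$$
Taking $i=n$ gives $\tau_n\asymp R(n)$. Under (T2), taking $i=\lfloor\varepsilon n\rfloor$ with $\varepsilon$ arbitrarily small gives $\tau_{\lfloor ym\rfloor}\sim R(m)$ for fixed $y\in(0,2]$. Since $T_m\ge(1-\varepsilon)m/\tau_{\lfloor\varepsilon m\rfloor}$, it follows that
$$T_m\ge(1-o(1))\,m/R(m).\tag{B.5}$$

*Step 3: the distance from a new feature to the span.* Let $m\le n<2m$ and $W=s_n/\tau_n$. Split $\ell n$ features into $\ell$ groups of size $n$. Consider the squared distances from one further feature $\varphi_u$ to the spans of the groups.

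Given $u$, these distances are independent, and by rotation invariance their law does not depend on $u$. So they are independent copies of $s_n$. Each is at least the squared distance to the span of all $\ell n$ features. Hence independent copies $W_i$ of $W$ satisfy
$$\mathbb E\min(W_1,\dots,W_\ell)\ge R(\ell n)/\tau_n .\tag{B.6}$$

Under (T2), the case $\ell=2$ gives, uniformly in $n$,
$$\mathbb E|W-1|\le\mathbb E|W_1-W_2|=2-2\,\mathbb E\min(W_1,W_2)\le2-\frac{2R(4m)}{\tau_m}\to0.\tag{B.7}$$

Now assume only (T1), and let $2\le\ell\le\ell_*=\lfloor m^{3/2}\rfloor$. By (B.4), the right side of (B.6) is at least $2c_1\ell^{-\theta}$ for a constant $c_1>0$. For every $y>0$,
$$\min_iW_i\le y+W_1\mathbf 1\{W_2,\dots,W_\ell>y\}.$$
Take expectations with $y=c_1\ell^{-\theta}$. This gives $\mathbb P(W>y)^{\ell-1}\ge y$, and so
$$\mathbb P(W\le c_1\ell^{-\theta})\le C\,\frac{\log\ell}{\ell}.\tag{B.8}$$

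Put $y_*=c_1\ell_*^{-\theta}$ and $U=W^{-1}\mathbf 1\{W>y_*\}$. For $2^\theta/c_1\le v<1/y_*$, apply (B.8) with $\ell=\lfloor(c_1v)^{1/\theta}\rfloor$. Since $U<1/y_*$, we obtain
$$\mathbb P(U\ge v)\le Cv^{-1/\theta}\log(ev)\qquad\text{for all }v\ge1.$$
As $\theta<1$, the variables $U$ are bounded in $L^p$ for some $p>1$. In particular $\mathbb EU\le C$. Under (T2), uniform integrability and (B.7) give $\mathbb EU\to1$, uniformly in $n$.

*Step 4: the lower bounds.* For $i\le n+1$, let $z_i$ be the component of $\varphi_{u_i}$ orthogonal to the other $n$ features. Let $\mathcal G$ be the event that $\|z_i\|^2>y_*\tau_n$ for all $i$. By (B.8),
$$\mathbb P(\mathcal G^c)\le\pi_m:=Cm^{-1/2}\log m .$$
On $\mathcal G$ the features are linearly independent, with dual basis $z_i/\|z_i\|^2$. So $P_{n+1}=\sum_i\varphi_{u_i}\otimes z_i/\|z_i\|^2$. Taking the trace against $\Pi_k/N_k$ and using exchangeability,
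$$1-q_k(n+1)\le\pi_m+(n+1)\,\mathbb E[\mathbf 1_{\mathcal G}\,\xi/s_n].$$

To replace $\mathbf 1_{\mathcal G}/s_n$ by $1/\tau_n$, note that
$$\eta_n:=\tau_n\,\mathbb E\Big[s_n\Big(\frac{\mathbf 1_{\mathcal G}}{s_n}-\frac1{\tau_n}\Big)^2\Big]=\mathbb E\frac{\mathbf 1_{\mathcal G}}W-2\,\mathbb P(\mathcal G)+1\le\mathbb EU-1+2\pi_m .$$
Thus $\eta=\max_{m\le n<2m}\eta_n$ is bounded under (T1), and tends to zero if (T2) also holds. Write $\delta=q_k(n)-q_k(n+1)$. By (B.2) and Cauchy–Schwarz,
$$1-q_k(n+1)\le\pi_m+\frac{(n+1)\lambda_k}{\tau_n}\,q_k(n)+(n+1)\sqrt{\frac{\lambda_k\delta\eta}{\tau_n}}.\tag{B.9}$$

Fix $\varepsilon\in(0,1]$ and let $h=\lceil\varepsilon m\rceil$. Some $n\in[m,m+h)$ has $\delta\le q_k(m)/h$. For this $n$, (B.9) and monotonicity give
$$1\le\pi_m+Z+\sqrt{2Z\eta/\varepsilon},\qquad Z=\Big(1+\frac{(m+h)\lambda_k}{R(m+h)}\Big)q_k(m).$$
Neither $\pi_m$ nor $\eta$ depends on $k$. With $\varepsilon=1$ we get $Z\ge c$, which completes (i) because $R(2m)\asymp R(m)$.

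Under (T2) we get $Z\ge1-o(1)$ for each fixed $\varepsilon$. Together with (B.3) and (B.5), this yields
$$\sup_k\big|(1+m\lambda_k/R(m))\,q_k(m)-1\big|\to0 .$$
We used (T1) only for indices up to $2m^{5/2}$. So this conclusion and (B.5) also hold with $\lfloor ym\rfloor$ in place of $m$.

*Step 5: the fixed point.* For $i=\lfloor\varepsilon m\rfloor$, the equation defining $\nu$ gives
$$\frac{R(m)}{\psi_m+\nu}\le m\le i+\frac{R(i)}\nu .$$
Under (T2), $\psi_m\le\frac2m\big(R(\lfloor m/2\rfloor)-R(m)\big)=o(R(m)/m)$. Since $\varepsilon$ is arbitrary, $\nu\sim R(m)/m$. This completes (ii). ∎

## C Spectral estimates

Write $\mu_k=N_k\lambda_k$. The sequence $N_k$ is nondecreasing, and $N_k\asymp d^k$ for fixed $k$. We use two known facts. First, as $d\to\infty$,
$$\mu_k\to c_k^2\ \text{ for fixed }k,\qquad R(0)\to\sum_kc_k^2\tag{C.1}$$
(Ghorbani et al., 2021; Oliveira and Paquette, 2026, Appendix F). Second, the explicit ReLU coefficients (Bach, 2017a, Appendix D.2) vanish exactly for odd $k\ge3$, and satisfy
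$$\frac{\lambda_{k+2}}{\lambda_k}=\Big(\frac{k-1}{k+d+1}\Big)^2\qquad(k\ge2\text{ even}).\tag{C.2}$$

**Lemma 1 (Tail conditions).** In the setting of Section 4, (T1) holds for large $d$, with constants independent of $d$. If the widths are noncritical, (T2) holds too.

*Proof. Step 1: polynomial widths.* Each eigenvalue of degree at least $k$ is at most $R(0)/N_k$. Hence
$$R(n)\ge\sum_{j\ge k}\mu_j-nR(0)/N_k.\tag{C.3}$$
The set $\mathcal K_\sigma$ is infinite. So for each fixed $J$, (C.1) and (C.3) give $R(n)\asymp1$ uniformly over $n\le d^J$. This proves (T1) for polynomial widths.

*Step 2: large widths for ReLU.* For even $k$, let $D_k=\binom{k+d-1}k=N_0+N_2+\dots+N_k$ and $e_k=D_k\lambda_k$. For even $j\ge2$, using (C.2) for the first relation,
$$\frac{e_{j+2}}{e_j}=\frac{j+d}{j+d+1}\cdot\frac{j-1}{j+1}\cdot\frac{j-1}{j+2}\ge1-\frac6j,\qquad \frac{\mu_j}{e_j}=1-\frac{D_{j-2}}{D_j}\ge\frac{d-1}{j+d-1}.$$

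For large $d$, the nonzero eigenvalues are ordered by degree. Suppose $\psi_n$ has degree $k\ge12$. Then $n\le D_k+d\le2D_k$, so $n\psi_n\le2e_k$. Each of the $k/2$ even degrees $j\in(k,2k]$ has $e_j\ge(1-6/k)^{k/2}e_k\ge e_k/64$, and contributes $\mu_j$ to $R(n)$. Hence
$$\frac{n\psi_n}{R(n)}\le\theta_k:=256\Big(\frac1k+\frac2{d-1}\Big).$$

Fix an even $J\ge12$. For $n>d^{J+1}$, the degree of $\psi_n$ exceeds $J$. Since $R(n-1)/R(n)=1+\psi_n/R(n)$, we obtain
$$R(i)\le(j/i)^{\theta_J}R(j)\qquad(d^{J+1}\le i\le j).$$
Choose $J$ so that $\theta_J\le1/2$ for large $d$. Together with $R(d^{J+1})\asymp R(0)$, this proves (T1) for all widths.

*Step 3: condition (T2).* It suffices to consider a subsequence on which every $m/d^k$ converges in $[0,\infty]$. For $k\in\mathcal K_\sigma$, the limit is $0$ or $\infty$.

If all these limits are infinite, then $\sigma$ is ReLU. The last display then applies for every fixed $J$, and (T2) follows by letting $J\to\infty$.

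Otherwise, let $k$ be the least element of $\mathcal K_\sigma$ with $m/d^k\to0$. Put $\mathcal I=\{j\in\mathcal K_\sigma:j<k\}$ and $n=\lfloor ym\rfloor$. Eventually $n\ge\sum_{j\in\mathcal I}N_j$, so $R(n)\le R(0)-\sum_{j\in\mathcal I}\mu_j$. With (C.1) and (C.3), this gives $R(n)\to\sum_{j\ge k}c_j^2$. The limit is positive and independent of $y$. ∎

For ReLU in fixed dimension, (C.2) gives $\lambda_k\sim c(d)\,k^{-(d+2)}$ along even $k$, while $N_k\asymp k^{d-2}$. Therefore, with $\kappa=(d+2)/(d-1)$,
$$\psi_j\asymp j^{-\kappa},\qquad R(n)\asymp(n+1)^{-3/(d-1)}.\tag{C.4}$$
If $d\ge5$, then (T1) holds with $\theta=3/(d-1)$. Proposition 2(i) gives
$$L_m\asymp F_1(m^{-\kappa}),\qquad B_m\asymp F_2(m^{-\kappa}),\qquad\text{where } F_i(y)=\sum_kw_k\Big(\frac y{y+\lambda_k}\Big)^i.\tag{C.5}$$
We also write $\omega(y)=\sum_{k:\lambda_k\le y}w_k$.

## D Proofs for high dimension

### D.1 Noncritical widths

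*Proof of Theorem 2(a).* By Lemma 1 and Proposition 2(ii), $L_{\lfloor ym\rfloor}\sim\Lambda(y)$ for each fixed $y>0$. This estimate and all those below are uniform in the target. Write $L=L_m$, $X=\Psi/\nu$ and $S=X(I+X)^{-1}$.

*Step 1: the exponent.* For $0<y<1$,
$$\frac{\Lambda(y)-\Lambda(1)}{1-y}=\sum_k\frac{w_kx_k}{(1+yx_k)(1+x_k)}\in[\Gamma,\Gamma/y],\qquad \Lambda(1)\le\Lambda(y)\le\Lambda(1)/y .$$
Hence $yb-o(1)\le\beta_{\lfloor ym\rfloor,m}\le b/y+o(1)$. By Theorem 1, letting $y\uparrow1$,
$$G_m\le\beta_m\le b+o(1).\tag{D.1}$$

*Step 2: little variance lies in the quickly learned modes.* We show that
$$\mathcal V:=\mathbb E\langle\Delta,S\Delta\rangle=o(L).$$
The idea is that additional features could correct such variance, which would make the learning curve fall faster than $\Lambda$ allows.

Fix $\varepsilon\in(0,1)$, and let $P'$ project onto the span of the next $h=\lfloor\varepsilon m\rfloor$ features. Let $v$ depend only on $u_1,\dots,u_m$ and have finitely many harmonic components, all with $\lambda_k>0$. Put
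$$g=P'\sum_k\Pi_kv/p_k(h).$$
Conditionally on $u_1,\dots,u_m$, this vector has mean $v$ and variance $\sum_k\|\Pi_kv\|^2q_k(h)/p_k(h)$. Also $\|Q_{m+h}f\|\le\|Q_m(f-g)\|$. By (B.3),
$$L_{m+h}\le\mathbb E\|Q_m(f-v)\|^2+\mathbb E\sum_{k:\lambda_k>0}\frac{\|\Pi_kv\|^2}{\lambda_kT_h}.\tag{D.2}$$

By truncating in degree and passing to the limit, we may take $v=\varepsilon S(f+\Delta)$. Since $\mathbb E\Delta=0$ and $0\le S\le I$,
$$\mathbb E\langle Q_mf,v\rangle=\varepsilon(\Gamma+\mathcal V)+o(L),\qquad \mathbb E\|Q_mv\|^2\le2\varepsilon^2\big(\mathbb E\|Q_mSf\|^2+V_m\big)\le4\varepsilon^2L .$$
The last inequality uses that $S$ commutes with $\mathbb EQ_m$.

By (B.5) at width $h$, we have $T_h\ge(1-o(1))\varepsilon/\nu$. So the last term of (D.2) is at most
$$(1+o(1))\,\varepsilon\,\mathbb E\big\langle f+\Delta,\,X(I+X)^{-2}(f+\Delta)\big\rangle\le\varepsilon(\Gamma+\mathcal V)+o(L).$$
Expanding the square in (D.2) now gives
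$$L_{m+h}\le L-\varepsilon\Gamma-\varepsilon\mathcal V+4\varepsilon^2L+o(L).$$
On the other hand, $\Lambda$ is convex and $\Lambda'(1)=-\Gamma$, so $L_{m+h}\ge L-\varepsilon\Gamma-o(L)$. Thus $\mathcal V\le4\varepsilon L+o(L)$ for every $\varepsilon$, as claimed.

*Step 3: the student.* Let $t=K/\nu$. Since $(1-e^{-Kx})^2\le\min(1,Kx)\le(1+K)x/(1+x)$, the student's variance satisfies
$$\mathbb E\|A_t\Delta\|^2\le(1+K)\mathcal V=o(L).$$
Its mean residual in degree $k$ is $\Pi_kf$ multiplied by
$$q_k(m)+p_k(m)e^{-Kx_k}=\frac{1+x_ke^{-Kx_k}+o(1)}{1+x_k}\le\frac{1+1/K+o(1)}{1+x_k}.$$
Finally, $\sum_kw_k(1+x_k)^{-2}=(1-b)\Lambda(1)$. Hence
$$L_m^{\rm ST}(K/\nu)/L\le1-b+3/K+o(1).$$
As $K$ is arbitrary, $G_m\ge b-o(1)$. With (D.1), this proves (a). ∎

### D.2 Critical widths

*Proof of Theorem 2(b).* Pass to a subsequence with $m\asymp d^k$ for some $k\in\mathcal K_\sigma$. Since $m\to\infty$, we have $k\ge1$. Let $f$ be a unit harmonic of degree $k$, and drop the index $k$.

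We have $N\asymp m$, $N\lambda\asymp1$ and $R(m)\asymp R(0)\asymp1$. Proposition 2(i) gives $q:=q(m)\ge c$. Since $T_m\ge m/R(0)$, (B.3) gives $p=1-q\ge c$.

We show that a constant amount of variance lies in the target's own degree. By Schur's lemma,
$$v:=\mathbb E\|\Pi\Delta\|^2=N^{-1}\,\mathbb E\|\Pi Q_m\Pi-q\Pi\|_F^2 .$$
The matrix $H=\sum_{i\le m}\big(Y(u_i)\otimes Y(u_i)-\Pi\big)$ has mean zero, and $\mathbb E\|H\|_F^2\le mN^2$. Put $z=Q_{m-1}\varphi_{u_m}$. Exchangeability and the independence of $Q_{m-1}$ from $u_m$ give
$$-\mathbb E\operatorname{tr}(Q_mH)=m\,\mathbb E\,\frac{\langle z,Y(u_m)\rangle^2-\|\Pi z\|^2}{\|z\|^2}\ge m\Big(\frac{\lambda N^2q^2}{R(0)}-1\Big)\ge cmN .$$
For the first inequality we used Cauchy–Schwarz with $|\mathbb E\langle z,Y(u_m)\rangle|=\sqrt\lambda\,Nq(m-1)$. A second application of Cauchy–Schwarz gives $Nv\cdot mN^2\ge(cmN)^2$, so $v\ge c$.

For any $t$, with $a=1-e^{-\lambda t}$,
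$$L_m^{\rm ST}(t)\ge\big(q+(1-a)p\big)^2+a^2v\ge q^2+\frac{p^2v}{p^2+v}.$$
Since $L_m=q$, we get $G_m\le1-q-c$. Theorem 1 gives $\beta_m\ge1-B_m/L_m=1-q$. ∎

### D.3 Power laws and arbitrary students

*Proof of Corollary 1.* Fix $d\ge5$ and let $\gamma=\beta(d-1)/(d+2)\in(0,1)$. The asymptotics of $\lambda_k$ give $\omega(y)\sim Cy^\gamma$ as $y\to0$. By dominated convergence,
$$F_i(y)=\int_0^\infty\frac{i\,\omega(yx)}{(1+x)^{i+1}}\,dx\sim Cy^\gamma\int_0^\infty\frac{i\,x^\gamma}{(1+x)^{i+1}}\,dx\qquad(i=1,2).$$
So (C.5) gives $L_m\asymp m^{-\kappa\gamma}=m^{-\beta}$. The beta integral for $i=2$ is $1-\gamma$ times the one for $i=1$. Hence $b=1-F_2(\nu)/F_1(\nu)\to\gamma$ as $m\to\infty$.

If the claim about $G_m$ failed, there would be a sequence $d\to\infty$ and widths $m\ge e^d$ with $|b-\gamma|\le1/d$ and $|G_m-\beta|>\varepsilon$. These widths are noncritical and $\gamma\to\beta$, which contradicts Theorem 2(a). ∎

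*Proof of Proposition 1.* Pass to a subsequence and define $k$ and $\mathcal I$ as in Step 3 of Lemma 1. For $j\in\mathcal I$ we have $x_j\asymp m/d^j\to\infty$. Hence
$$(1-b)\Lambda(1)=\sum_j\frac{w_j}{(1+x_j)^2}\le\sum_{j\notin\mathcal I}w_j+o(\Lambda(1)).$$

For $j\notin\mathcal I$, let $\mathcal U_j$ be the space of degree-$j$ harmonics orthogonal to all $m$ features. Either $\lambda_j=0$ or $j\ge k$, so $\dim\mathcal U_j\ge(1-m/N_k)N_j$.

Let $f''$ be the projection of $f$ onto $\bigoplus_{j\notin\mathcal I}\mathcal U_j$. Given the features, changing the sign of $f''$ preserves the law of $f$ and leaves $P_mf$ unchanged. By the parallelogram identity,
$$\mathbb E\|\hat f-f\|^2\ge\mathbb E\|f''\|^2\ge(1-m/N_k)\sum_{j\notin\mathcal I}w_j .$$
Since $m/N_k\to0$, Theorem 2(a) completes the proof. ∎

## E Proof of the smoothness threshold

*Proof of Theorem 3.* Put $r^\star=2s^\star/(d+2)$. Since $\lambda_k\asymp(1+k)^{-(d+2)}$ on $\mathcal K_\sigma$, we have $\sum_kw_k\lambda_k^{-r}<\infty$ for $0<r<r^\star$. Conversely, if $\omega(y)=O(y^r)$ for some $r>0$, dyadic summation gives $r^\star\ge r$. Note also that $\omega\le2^iF_i$.

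*Step 1: necessity.* Differentiation gives
$$-\frac{d\log(F_1(y)/y)}{d\log y}=\frac{F_2(y)}{F_1(y)}.\tag{E.1}$$
Each $F_i$ changes by a bounded factor when its argument does. So Theorem 1 and (C.5) show that the right side of (E.1) is at most $C(1-G_m)$ for $(m+1)^{-\kappa}\le y\le m^{-\kappa}$.

If $G_m\to1$, integrating (E.1) gives $F_1(y)=y^{1-o(1)}$ as $y\to0$. Hence $r^\star\ge1$, which proves (a).

If $1-G_m=O(m^{-\varepsilon})$, the right side of (E.1) is $O(y^{\varepsilon/\kappa})$. This is integrable against $dy/y$ near zero, so $F_1(y)=O(y)$. Then $F_2(y)=O(y^{1+\varepsilon/\kappa})$, and $r^\star>1$.

*Step 2: sufficiency.* We use Proposition 1 of Bach (2017b) in the following form. Let $\mathrm{df}(y)=\sup_u\langle\varphi_u,(\Psi+yI)^{-1}\varphi_u\rangle$. If $m\ge5\,\mathrm{df}(y)\log(16\,\mathrm{df}(y)/\delta)$, then
$$\|Q_m\Psi^{1/2}\|_{\rm op}^2\le4y$$
with probability at least $1-\delta$. In our model, $\mathrm{df}(y)=\sum_j\psi_j/(\psi_j+y)\asymp y^{-1/\kappa}$ by (C.4).

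On this event we apply the operator bound to the residual itself, as in the error-doubling argument for kernel interpolation (Schaback, 1999). Since $A_t^2\le t\Psi$,
$$\|A_tQ_mf\|^2\le t\,\|\Psi^{1/2}Q_m\|_{\rm op}^2\,\|Q_mf\|^2\le4ty\,\|Q_mf\|^2 .$$
Off the event, the left side is at most one.

Fix $r\in(1,r^\star)$, so that $\|e^{-t\Psi}f\|^2\le Ct^{-r}$. From $f-A_tP_mf=e^{-t\Psi}f+A_tQ_mf$ we obtain
$$L_m^{\rm ST}(t)\le Ct^{-r}+8ty\,L_m+2\delta .$$
Choose
$$\varepsilon=\frac{r-1}{2r+1},\qquad y=m^{-\kappa(1-\varepsilon)},\qquad t=m^{\kappa(1-2\varepsilon)},\qquad\delta=m^{-2\kappa}.$$
The width condition holds for large $m$, because $\mathrm{df}(y)\asymp m^{1-\varepsilon}$. We have $t^{-r}=m^{-\kappa(1+\varepsilon)}$ and $ty=m^{-\kappa\varepsilon}$, while (C.5) gives $L_m\ge cm^{-\kappa}$. Hence $L_m^{\rm ST}(t)\le Cm^{-\kappa\varepsilon}L_m$. ∎
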